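# POSITIVE REWARD CORRELATIONS MAKE NEGATIVE WEIGHTS CHEAPER TO LEARN: TIGHT ANNOTATION BOUNDS IN A GAUSSIAN MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conflict-Disentangled DPO relabels preference pairs using a linear combination of $m$ frozen reward scores. In its stylized model, negative weights improve the policy exactly when the fitted combination orders pairs more accurately than every same-sign combination. We determine how many annotations this requires when the rewards are Gaussian with known covariance and each annotation is the exact sign of a linear combination of them. Suppose that all reward correlations are at least $\rho$ and that every same-sign predictor misorders at least a fraction $\delta$ of pairs. For large $m$, $0\le\rho\le1-m^{-1/3}$ and $0<\delta\le1/10$, the worst-case requirement is, up to absolute constants,

$$\frac m\delta\Big(x\log\frac ex\Big)^{1/3},\qquad x=\min\Big\{1,\ \frac{1-\rho}{\delta^2(1+(m-1)\rho)}\Big\}.$$

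For fixed $\rho\in(0,1)$ and $\delta$, this is $\Theta(m^{2/3}\log^{1/3}m)$. A polynomial-time algorithm attains the bound. In the same regime, $\ell_2$-regularized logistic regression needs $\Omega(m)$ annotations in the worst case.

## 1 INTRODUCTION

Direct Preference Optimization (DPO; Rafailov et al., 2023) learns whatever its labels favor, including unwanted behaviors. Anonymous (2027) proposes to detect such a behavior with a linear predictor built from frozen reward scores and to relabel the training pairs accordingly. The method, CD-DPO, is motivated by two observations: the main rewards are positively correlated, and their differences carry information about the behavior. Its main theorem shows that a predictor which beats every same-sign predictor yields a better policy at equal KL divergence.

That paper also bounds the number of annotations with which regularized logistic regression finds such a predictor. It describes the bound as conservative and gives no lower bound. General results on halfspaces give a simple alternative. If every same-sign predictor has error at least $\delta$, one can learn the behavior to error $\delta/2$ from $O(m/\delta)$ annotations (Balcan & Long, 2013). This order is necessary for learning an arbitrary halfspace (Long, 1995). Beating a benchmark, however, may be easier than learning the target. We therefore ask: *how many annotations are needed before negative weights pay off?*

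We answer this question for Gaussian rewards with known covariance and exact annotations of a linearly representable behavior. Our contributions are

- **A tight annotation requirement.** We determine its joint dependence on the number of rewards, their correlation and the same-sign error, including the logarithm, over the range given in the abstract (Section 2). Fixed positive correlation and fixed error give $m^{2/3}\log^{1/3}m$. Uncorrelated rewards can require $m/\delta$.
- **An optimal fitting procedure.** A sequence of $\ell_1$-constrained updates, followed by one damped unconstrained update, attains this order for every admissible reward matrix (Section 3.1).
- **Limits on other procedures.** The lower bound covers every learner, and every policy-training procedure that sees the behavior only through the annotations and respects the same KL budget. For $\rho\le1-\delta^2$, the logistic fit used by CD-DPO needs $\Omega(m/\delta)$ annotations in the worst case (Sections 3.2 and 3.3).

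Appendix A discusses related work, and Appendix B contains the proofs.

## 2 ANNOTATIONS AND THE SAME-SIGN BENCHMARK

We recall the fitting model of Anonymous (2027, Appendix C.7) in Section 2.1 and state the annotation requirement in Section 2.2.

### 2.1 Preliminaries

**Rewards and annotations.** A response has features $Z\sim\mathcal N(0,I_p)$ and rewards $r=AZ\in\mathbb R^m$. We scale the rows $a_i$ of $A$ to unit length, so that $a_i^\top a_j$ is a reward correlation. Call $A$ *$\rho$-correlated* if $a_i^\top a_j\ge\rho$ for all $i\ne j$. The hidden behavior is a unit vector $v\in\operatorname{range}(A^\top)$, and a response is annotated by $H=\operatorname{sign}(v^\top Z)$.

A *learner* receives $n$ independent copies of $(r,H)$ and returns weights $\widehat w\in\mathbb R^m$. It may be randomized, and it knows the reward covariance $AA^\top$. All factorizations of this covariance describe the same problem, so we may take $A$ as known. The learner then sees the projection of $Z$ onto $\operatorname{range}(A^\top)$, and we identify $Z$ with this projection.

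**The benchmark.** Put $h(w)=A^\top w/\|A^\top w\|$ and $\mathcal W_\pm=\mathbb R^m_+\cup\mathbb R^m_-$. Define

$$\chi=v^\top h(\widehat w),\qquad \gamma=\max_{w\in\mathcal W_\pm,\ A^\top w\ne0}v^\top h(w)\in[0,1].$$

Under a rotationally invariant law of comparisons, the weights $w$ misorder a fraction $\arccos(v^\top h(w))/\pi$ of pairs. We say that $v$ *has gap $\delta$* if $\arccos\gamma\ge\pi\delta$. The learner *succeeds* if $A^\top\widehat w\ne0$ and $\chi>\gamma$.

### 2.2 The annotation requirement

Let $N(m,\rho,\delta)$ be the least $n$ with the following property. For every $\rho$-correlated $A$ with $m$ rows, some learner using $n$ annotations succeeds with probability at least $9/10$ for every $v$ with gap $\delta$.

Throughout, $c,C,m_0$ and their subscripted variants are positive absolute constants, and

$$m\ge m_0,\qquad 0\le\rho\le1-m^{-1/3},\qquad 0<\delta\le1/10. \tag{1}$$

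Write

$$x=\min\Big\{1,\ \frac{1-\rho}{\delta^2(1+(m-1)\rho)}\Big\},\qquad \varphi=\Big(x\log\frac ex\Big)^{1/3}\in(0,1].$$

**Theorem 1 (Annotations needed for negative weights).** *Under (1),*

$$\boxed{\ c\,\frac{m\varphi}{\delta}\ \le\ N(m,\rho,\delta)\ \le\ C\,\frac{m\varphi}{\delta}.\ }$$

Thus $\varphi$ is the fraction of the usual budget $m/\delta$ that is needed. At $\rho=0$ it equals one. For fixed $\rho\in(0,1)$, with constants depending on $\rho$,

$$N\asymp\begin{cases}m^{2/3}\,\delta^{-5/3}\log^{1/3}(em\delta^2),& m^{-1/2}\le\delta\le1/10,\\[2pt] m/\delta,&\delta\le m^{-1/2}.\end{cases}$$

**Why the exponent is two thirds.** For intuition, fix $\rho\in(0,1)$ and $\delta$. Positive correlation confines the normalized same-sign predictors to an $\ell_1$ ball of bounded radius. One can therefore approach the best of them up to an excess squared distance of about $\sqrt{(\log m)/n}$. A small unconstrained step then gains about $n/m$. The gain exceeds the excess once $n$ passes $m^{2/3}\log^{1/3}m$. The lower bound shows that one distribution over targets forces both limitations at once.

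## 3 LEARNING THE ADVANTAGE OF NEGATIVE WEIGHTS

Theorem 1 follows from an algorithm (Section 3.1) and a hard family of rewards (Section 3.2). Section 3.3 transfers both bounds to the trained policy.

### 3.1 Fitting the predictor

Set

$$\kappa^2=\rho+\frac{1-\rho}{m},\qquad \mathcal L=\{A^\top w:\|w\|_1\le1/\kappa\}.$$

For $f\in\operatorname{range}(A^\top)$, let $\bar f=f/\|f\|$, with $\bar f=a_1$ if $f=0$. A batch of $n$ annotations defines the update

$$U_n(f)=\bar f+\frac{\sqrt{\pi/2}}{n}\sum_{l=1}^n\big(H_l-\operatorname{sign}(\bar f^\top Z_l)\big)Z_l .$$

This is an unbiased estimate of $v$, and its variance shrinks as $f$ approaches $v$.

> **Algorithm 1.** Constrained fitting followed by a damped step.
>
> 1. Set $T=\lceil\log_2(1/\delta)\rceil$, $n_j=\lceil C_0m\varphi\,2^j\rceil$ and $f_0=0$.
> 2. For $j=1,\dots,T$, draw a fresh batch and let $f_j$ be the Euclidean projection of $U_{n_j}(f_{j-1})$ onto $\mathcal L$.
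> 3. Draw a fresh batch and set $\widehat f=(1-\varphi)f_T+\varphi\,U_{n_{T+1}}(f_T)$.
> 4. Return any $\widehat w$ with $A^\top\widehat w=\widehat f$.

Each projection is a convex quadratic program.

**Theorem 2 (Upper bound).** *Assume (1). Let $A$ be $\rho$-correlated and let $v$ have gap $\delta$. Algorithm 1 uses at most $Cm\varphi/\delta$ annotations, and with probability at least $9/10$,*

$$\chi-\gamma\ \ge\ \frac{\varphi}{4}(1-\gamma^2)>0.$$

### 3.2 Why fewer annotations fail

The hard rewards share one quality direction. In $\mathbb R^m$, with standard basis $\mathbf e_i$, put

$$u=\mathbf 1/\sqrt m,\qquad \Pi=I-uu^\top,\qquad \epsilon=\delta\sqrt{mx},\qquad a_i\propto u+\epsilon\,\Pi\mathbf e_i. \tag{2}$$

The resulting matrix $A_\star\propto\sqrt m\,uu^\top+\epsilon\Pi$ is invertible. All its correlations equal the number $\rho'$ determined by

$$\frac{1-\rho'}{1+(m-1)\rho'}=\frac{\epsilon^2}{m}=x\delta^2.$$

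Hence $\rho'\ge\rho$, with equality when $x<1$.

**Theorem 3 (Lower bound).** *Assume (1) and let $A=A_\star$. For every learner using $n\le cm\varphi/\delta$ annotations, there is a $v$ with gap $\delta$ on which it succeeds with probability at most $1/10$.*

The target in the proof is $u$ plus a sparse vector plus a dense Gaussian vector. The best same-sign predictor profits from the sparse part, and the dense part hides that part from the learner. The difficulty is that the dense part is shared by all annotations, so it cannot be treated as independent noise. Lemma B.5 handles this by comparing the sparse part with one of many exchangeable pieces of the dense part.

**Regularized logistic regression.** Call a learner *symmetric* if, for every orthogonal $O$ with $O\mathbf 1=\mathbf 1$, replacing each reward vector $r_l$ by $Or_l$ changes its output from $\widehat w$ to $O\widehat w$ in distribution. The $\ell_2$-regularized logistic fit of CD-DPO is symmetric, whether its penalty is fixed in advance or chosen by cross-validation. So is gradient descent on the logistic loss from zero.

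**Theorem 4 (Symmetric learners need the full budget).** *Assume (1) and $\rho\le1-\delta^2$, and let $A=A_\star$. For every symmetric learner using $n\le cm/\delta$ annotations, there is a target*

$$v\propto u+\lambda\,\frac{\mathbf e_1-\mathbf e_2}{\sqrt2},\qquad 19\delta\le\lambda\le21\delta,$$

*which has gap $\delta$ and on which the learner succeeds with probability at most $1/10$.*

This target is the average reward plus a multiple of the difference of two rewards. For fixed $\rho\in(0,1)$ and $\delta$, the logistic fit is therefore suboptimal by a factor of order at least $(m/\log m)^{1/3}$.

### 3.3 From annotations to the trained policy

We use the policy model of Anonymous (2027, Section 3.3). The reference policy $P_0$ on $\mathbb R^p$ is rotationally invariant, is not concentrated at zero, and has a finite moment generating function. A policy $P$ has performance $J(P)=-\mathbb E_P\,v^\top Z$. DPO runs population gradient descent from zero on a log-linear policy, with rotationally invariant comparisons and that paper's step-size condition. Each pair is relabeled to prefer the lower predictor output.

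Theorem 1 and Lemma C.1 of that paper give numbers $M_k,K_k>0$ for each step $k\ge1$, not depending on the predictor, with two properties:

- (a) Weights with alignment $\chi$ produce a policy with $J=\chi M_k$ and KL divergence $K_k$ from $P_0$. In particular, the best same-sign value is $\gamma M_k$.
- (b) Every $P$ with $D_{\rm KL}(P\|P_0)\le K_k$ satisfies $\|\mathbb E_PZ\|\le M_k$.

**Corollary 5 (Policy advantage).** *In the setting of Theorem 2, with probability at least $9/10$, CD-DPO with the weights of Algorithm 1 exceeds the best same-sign value by at least $\varphi(1-\gamma^2)M_k/4$ at every step $k\ge1$.*

*Conversely, assume (1), let $A=A_\star$, and fix $k$. Consider any procedure that depends on $v$ only through $n\le cm\varphi/\delta$ annotations and returns a policy within KL divergence $K_k$ of $P_0$. For some $v$ with gap $\delta$, its policy has $J>\gamma M_k$ with probability at most $1/10$.*

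The converse allows nonlinear predictors, arbitrary policy classes and arbitrary training objectives.

**Limitation.** The upper bound uses Gaussian features, exact annotations and the reward covariance. Estimating the covariance needs no annotations, but we do not quantify the unannotated sample this takes. The lower bounds are worst-case statements, and they do not cover actively chosen annotations. The constants are large, so the results make no numerical prediction for a 19-dimensional reward model.

## 4 CONCLUSION

In the Gaussian model, beating every same-sign predictor can take polynomially fewer annotations than learning a general halfspace. Positive correlation is the source of the saving, and Theorem 1 gives its exact worst-case order. Regularized logistic regression misses the saving, while constrained fitting followed by one damped step attains it.

## A RELATED WORK

### A.1 Halfspaces and logistic regression

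The model, the benchmark $\gamma$ and the transfer to DPO are due to Anonymous (2027). The strongest earlier guarantee we know for $\chi>\gamma$ is the $O(m/\delta)$ bound implied by Balcan & Long (2013). Chen & Mazumdar (2026) give minimax rates for Gaussian logistic regression when the sample size is at least proportional to the dimension. Our bounds also cover sample sizes far below the dimension.

The update $U_n$ is the gradient step of binary iterative hard thresholding (Jacques et al., 2013; Matsumoto & Mazumdar, 2022). Refining a halfspace at geometrically decreasing scales is also a standard idea (Balcan et al., 2007). Theorem 4 adapts the invariance argument of Ng (2004); Ghosh et al. (2026) prove a related separation for logistic excess risk.

### A.2 Aggregation and shrinkage

Convex aggregation bounds the amount by which a learner falls short of the best convex combination (Tsybakov, 2003). Our criterion requires it to do strictly better. Lemma B.2 uses tools from that literature: Maurey's sampling argument (Pisier, 1981), localization on convex hulls (Bellec, 2019) and offset processes (Liang et al., 2015). Slawski & Hein (2013) show that sign constraints can regularize positively correlated designs. Li & Cai (2026) study the label cost of weighting weak supervisors under squared loss.

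The last step of Algorithm 1 is shrinkage in the sense of James & Stein (1961). The closest estimator we know is lava (Chernozhukov et al., 2017), which fits a sparse-plus-dense signal. The second part of Lemma B.4 uses the information bound of Russo & Zou (2016). We have not found the threshold in Theorem 1 or the comparison in Lemma B.5 in earlier work.

## B PROOFS

Sections B.1–B.2 prove Theorem 2. Sections B.3–B.5 prove Theorem 3, which completes Theorem 1. Section B.6 proves the remaining statements.

Put $\ell=\log(e/x)$ and $s_0=mx/\varphi=m\varphi^2/\ell\le m$. Assumption (1) gives $x\ge m^{-4/3}$. Hence $s_0$, $m\varphi^2$ and $m\varphi$ tend to infinity with $m$, uniformly in $\rho$ and $\delta$. Also,

$$\log(em/s_0)=1+\tfrac23\log(1/x)+\tfrac13\log\ell\in[\tfrac23\ell,\ \ell].$$

With $\epsilon$ as in (2), it follows that

$$\frac{\epsilon^2}{s_0}=\varphi\delta^2,\qquad \tfrac23m\varphi^2\le s_0\log\frac{em}{s_0}\le m\varphi^2. \tag{3}$$

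### B.1 One batch of annotations

Let $v$ have gap $\delta$, which forces $\operatorname{rank}A\ge2$. Let $h_*$ be a best same-sign direction. Put $f_*=\gamma h_*$ and

$$D=\|f_*-v\|=\sqrt{1-\gamma^2}\ge\sin(\pi\delta)\ge2\delta.$$

For $w\in\mathcal W_\pm$,

$$\|A^\top w\|^2\ge\rho\|w\|_1^2+(1-\rho)\|w\|_2^2\ge\kappa^2\|w\|_1^2.$$

Since $\|f_*\|\le1$, this shows that $f_*\in\mathcal L$.

Fix $f\in\operatorname{range}(A^\top)$, and put $\Delta=\|f-v\|$ and $\xi=U_n(f)-v$. Choose a plane in $\operatorname{range}(A^\top)$ containing $\bar f$ and $v$. Write $\xi=\xi_\parallel+\xi_\perp$ for the components in this plane and orthogonal to it.

**Lemma B.1 (Noise of an update).** *We have $\mathbb E\|\xi_\parallel\|^2\le4\pi\Delta/n$. Given the in-plane components of the batch, $\xi_\perp$ is a centered isotropic Gaussian on the orthogonal complement, with coordinate variance $\sigma^2$ satisfying $\mathbb E\sigma^2\le2\pi\Delta/n$. Consequently $\mathbb E\|\xi\|^2\le2\pi m\Delta/n$.*

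*Proof.* For a unit vector $d$, $\mathbb E[\operatorname{sign}(d^\top Z)Z]=\sqrt{2/\pi}\,d$. Thus $\mathbb E\xi=0$.

The signs of $v^\top Z$ and $\bar f^\top Z$ disagree with probability $q=\angle(\bar f,v)/\pi$. If $\Delta<1$, this angle is acute and its sine is at most $\Delta$, so $q\le\Delta$. If $\Delta\ge1$, the same inequality is trivial.

Disagreement depends only on the direction of $Z_\parallel$, which is independent of its length. Therefore

$$\mathbb E\|\xi_\parallel\|^2\le\frac{\pi}{2n}\cdot4q\,\mathbb E\|Z_\parallel\|^2=\frac{4\pi q}{n}.$$

The orthogonal components of the $Z_l$ are independent of the disagreements. If $B$ disagreements occur, then $\sigma^2=2\pi B/n^2$, which has mean $2\pi q/n$. The complement has dimension at most $m-2$. □

**Lemma B.2 (One constrained update).** *Let $f^+$ be the projection of $U_n(f)$ onto $\mathcal L$. Then $\|f^+-v\|^2\le D^2+G$ for a random variable $G\ge0$ with*

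$$\mathbb EG\le\frac{\varphi\delta^2}{100}+C_1\frac{m\varphi^2\Delta}{n}.$$

*Proof.* Convexity of $\mathcal L$ gives

$$\|U_n(f)-f_*\|^2\ge\|U_n(f)-f^+\|^2+\|f^+-f_*\|^2.$$

Expanding both sides gives the first assertion with

$$G=\sup_{z\in\mathcal L-f_*}\{2\xi^\top z-\|z\|^2\}\in[0,\|\xi\|^2].$$

If $100s_0>m$, then $\varphi^2>1/100$, and the bound on $\mathbb EG$ follows from Lemma B.1.

Otherwise put $s=\lceil100s_0\rceil\le m$. In this case $x<1$, so $(1-\rho)/\kappa^2=\epsilon^2$. Let $\Pi_1=I-a_1a_1^\top$ and $\Phi(y)=2\xi_\perp^\top y-\|y\|^2/2$. Completing two squares yields

$$2\xi^\top z-\|z\|^2\le2\|\xi_\parallel\|^2+2(a_1^\top\xi_\perp)^2+\Phi(\Pi_1z).$$

The first two terms have total mean at most $12\pi\Delta/n$.

The set $\Pi_1\mathcal L$ is the convex hull of the $2m$ points $\pm\Pi_1a_i/\kappa$. Their squared norms are at most $(1-\rho^2)/\kappa^2\le2\epsilon^2$. Let $\mathcal N$ be the set of averages of $s$ such points, so that

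$$|\mathcal N|\le\binom{2m+s-1}{s}\le(3em/s)^s.$$

Given $y\in\Pi_1\mathcal L$, average $s$ independent points with mean $y$. This gives a random $y'\in\mathcal N$ with $\mathbb E'y'=y$ and $\mathbb E'\|y'-y\|^2\le2\epsilon^2/s$. With $y_*=\Pi_1f_*$,

$$\Phi(y-y_*)=\mathbb E'\Phi(y'-y_*)+\tfrac12\mathbb E'\|y'-y\|^2\le\max_{y''\in\mathcal N}\Phi(y''-y_*)+\frac{\epsilon^2}{s}.$$

Condition on the in-plane components of the batch. If $\sigma>0$, then $\mathbb E\exp(\Phi(y)/(4\sigma^2))\le1$ for every fixed $y$. Jensen's inequality bounds the conditional mean of the maximum by $4\sigma^2\log|\mathcal N|$. This bound also holds if $\sigma=0$. Hence

$$\mathbb EG\le\frac{\epsilon^2}{s}+C\,s\log\frac{em}{s}\cdot\frac{\Delta}{n}.$$

Since $100s_0\le s\le101s_0$, the claim follows from (3). □

### B.2 Proof of Theorem 2

The batch sizes sum to at most $16C_0m\varphi/\delta$. Take $C_0\ge800C_1$.

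**The constrained steps.** Put $E_j=(\mathbb E\|f_j-v\|^2)^{1/2}$ and $R_j=D+2^{-j}$. Applying Lemma B.2 conditionally on $f_{j-1}$ gives

$$E_j^2\le2D^2+\frac{C_1}{C_0}2^{-j}E_{j-1}.$$

We have $E_0=1\le2R_0$. If $E_{j-1}\le2R_{j-1}$, then $E_{j-1}\le4R_j$, and the display gives $E_j\le2R_j$. By induction, $E_{T-1}\le2(D+2\delta)\le4D$.

Since $n_T\ge C_0m\varphi/\delta$ and $\delta\le D/2$, the variable $G$ at stage $T$ satisfies

$$\mathbb EG\le\varphi D^2\Big(\frac1{400}+\frac{2C_1}{C_0}\Big)\le\frac{\varphi D^2}{200}.$$

By Markov's inequality, with probability at least $0.98$,

$$\Delta^2:=\|f_T-v\|^2\le(1+\varphi/4)D^2.$$

**The damped step.** Condition on such an $f_T$, and let $\xi$ be the noise of the last update. Then $\widehat f-v=(1-\varphi)(f_T-v)+\varphi\xi$, and $f_T-v$ lies in the plane of Lemma B.1. Therefore

$$\|\widehat f-v\|^2\le\Big(1-\frac{3\varphi}4\Big)D^2+2\varphi\Delta\|\xi_\parallel\|+\varphi^2\|\xi\|^2.$$

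We have $\Delta\le2D$, $n_{T+1}\ge C_0m\varphi/\delta$ and $m\varphi\ge1$. By Lemma B.1, the last two terms have total mean at most

$$\Big(4\sqrt{4\pi/C_0}+2\pi/C_0\Big)\varphi D^2.$$

For large $C_0$, their sum exceeds $\varphi D^2/4$ with probability at most $0.02$. Thus, with probability at least $0.96$,

$$\|\widehat f-v\|^2\le(1-\varphi/2)D^2<1.$$

This implies $\widehat f\ne0$, $\chi>0$ and $1-\chi^2\le(1-\varphi/2)(1-\gamma^2)$. Hence $\chi^2-\gamma^2\ge\varphi(1-\gamma^2)/2$. Dividing by $\chi+\gamma\le2$ proves the theorem. □

### B.3 Geometry of the hard rewards

From now on $A=A_\star$. For $\mu\perp u$, let

$$v_\mu=\frac{u+\mu}{\sqrt{1+\|\mu\|^2}}.$$

Write $\mu_+$ and $\mu_-$ for the coordinatewise positive and negative parts. For $S\subset\{1,\dots,m\}$ with $1\le|S|=s\le m/2$, let $u_S=\Pi\mathbf 1_S/\|\Pi\mathbf 1_S\|$. Note that $\|\Pi\mathbf 1_S\|^2=s(1-s/m)\ge s/2$.

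Let $\widehat\nu$ be the unit vector along $\Pi A^\top\widehat w$. If that vector is zero, draw $\widehat\nu$ uniformly from the unit sphere of $u^\perp$.

**Lemma B.3 (What success requires).**

*(i) If $\|\mu\|\le22\delta$ and $\min\{\|\mu_+\|,\|\mu_-\|\}\ge12\delta$, then $v_\mu$ has gap $\delta$.*

*(ii) If $0<y\le y'\le u_S^\top\mu$ and $y\le\epsilon/\sqrt{2s}$, then success on $v_\mu$ implies $(\widehat\nu^\top\mu)^2>yy'$.*

*Proof.* (i) Let $f=\sum_iw_i(u+\epsilon\Pi\mathbf e_i)$, with $w\ge0$ and $\|f\|\le1$. Then $\sum_iw_i=u^\top f\le1$, so every coordinate of $\Pi f$ is at least $-\epsilon/m$. Thus $\|(\Pi f)_-\|\le\epsilon/\sqrt m\le\delta$. Taking negative parts is 1-Lipschitz, so

$$\|v_\mu-f\|\ge\|(\Pi v_\mu)_-\|-\delta\ge\frac{12\delta}{\sqrt{1+2.2^2}}-\delta>\pi\delta.$$

Positive parts give the same bound on $\|v_\mu+f\|$. Applying these bounds to $\gamma h_*$ gives $\sin(\arccos\gamma)>\pi\delta$, and hence $\arccos\gamma>\pi\delta$.

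(ii) The average of all the vectors $u+\epsilon\Pi\mathbf e_i$ is $u$. Their average over $S$ is $u+\epsilon\sqrt{(1-s/m)/s}\;u_S$. Hence $u+yu_S$ is a nonnegative combination of the rows, and

$$\gamma\sqrt{1+\|\mu\|^2}\ge\frac{1+yy'}{\sqrt{1+y^2}}\ge\sqrt{1+yy'}.$$

On the other hand, $h(\widehat w)$ lies in the span of $u$ and $\widehat\nu$. Therefore

$$\chi\sqrt{1+\|\mu\|^2}\le\sqrt{1+(\widehat\nu^\top\mu)^2}.$$

Comparing the two displays proves the claim. □

### B.4 Information in the annotations

Let $\mu\perp u$ be random. Let $\mathcal F=(Z_l,H_l)_{l\le n}$ be annotated by $v_\mu$, with the $Z_l$ independent of $\mu$. We write $I$ for mutual information and $\mathsf H$ for entropy.

**Lemma B.4 (Total information).** *If $\mathbb E\|\mu\|^2\le b^2$, then $I(\mu;\mathcal F)\le Cnb$. If, in addition, $\mu=a+g$ with $g\sim\mathcal N(0,\tau^2\Pi)$ independent of $a$, then every learner satisfies*

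$$\mathbb E(\widehat\nu^\top g)^2\le C\tau^2(nb+1).$$

*Proof.* We have

$$I(\mu;\mathcal F)\le\mathsf H(H_1,\dots,H_n\mid Z_1,\dots,Z_n)\le\sum_l\mathsf H(H_l\mid u^\top Z_l).$$

The variable $\mu^\top Z$ is independent of $u^\top Z$ and has second moment at most $b^2$. Given $u^\top Z=t$, the annotation therefore differs from $\operatorname{sign}t$ with probability at most $\min\{1,b^2/t^2\}$. The entropy of a Bernoulli$(q)$ variable is at most $Cq^{2/3}$, and the Gaussian density is bounded. Each summand is thus at most

$$C\int_{\mathbb R}\min\{1,(b/|t|)^{4/3}\}\,dt=8Cb.$$

For the second claim, data processing gives $I(g;\widehat\nu)\le I(\mu;\mathcal F)$. Under the product of the marginals of $g$ and $\widehat\nu$, the variable $F=(\widehat\nu^\top g)^2/(4\tau^2)$ has $\mathbb Ee^F=\sqrt2$. The Donsker–Varadhan inequality gives $\mathbb EF\le I(g;\widehat\nu)+\log\sqrt2$ under the joint law. □

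The next lemma is the main step. It shows that a small component of the target receives only its proportional share of the information, whatever the distribution of its direction.

**Lemma B.5 (Information about a small component).** *Let $g_0,\dots,g_L$ be independent $\mathcal N(0,\tau^2\Pi/L)$ vectors, and put $g=g_1+\dots+g_L$. Let $\omega$ be any random unit vector in $u^\perp$, independent of them. If $\mu=\|g_0\|\,\omega+g$, then*

$$I(\omega;\mathcal F)\le\frac{Cn\tau\sqrt m}{L}.$$

*Proof.* For fixed $a\perp u$, let $\Lambda_a$ be the law of the data when $\mu=a+g$, averaged over $g$. Put $\bar\Lambda=\mathbb E\Lambda_{g_0}$.

Let $O$ be orthogonal with $Ou=u$. The map $(Z_l,H_l)_l\mapsto(OZ_l,H_l)_l$ sends $\Lambda_a$ to $\Lambda_{Oa}$ and preserves $\bar\Lambda$. Hence $D_{\rm KL}(\Lambda_a\|\bar\Lambda)=\psi(\|a\|)$ for some function $\psi$.

Let $\mathcal F'$ be data generated from $\mu'=g_0+g$. Mutual information is at most the mean divergence to any fixed law, with equality for the marginal law. Therefore

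$$I(\omega;\mathcal F)\le I(\|g_0\|\omega;\mathcal F)\le\mathbb E\,\psi(\|g_0\|)=I(g_0;\mathcal F').$$

The vectors $g_j$ are independent and enter $\mathcal F'$ symmetrically. By the chain rule,

$$(L+1)\,I(g_0;\mathcal F')\le\sum_{j=0}^LI(g_j;\mathcal F'\mid g_0,\dots,g_{j-1})=I(\mu';\mathcal F').$$

Finally, $\mathbb E\|\mu'\|^2\le2m\tau^2$, so Lemma B.4 applies. □

### B.5 Proof of Theorem 3

**The prior.** Fix $c_1=\frac12(128^2e)^{-2}$, and set

$$\tau=\frac{20\delta}{\sqrt{m-1}},\qquad L=\Big\lceil\frac{1600}{\varphi}\Big\rceil,\qquad s=\lceil c_1s_0\rceil,\qquad \beta=\sqrt\varphi\,\delta.$$

For large $m$ we have $s\le2c_1s_0$. Draw a uniformly random $s$-set $S$, independently of the vectors in Lemma B.5, and put

$$\mu=Ru_S+g,\qquad R=\|g_0\|.$$

The mean of $R^2$ is $400\delta^2/L$, which lies between $\frac{400}{1601}\beta^2$ and $\frac14\beta^2$. Also $\tau^2/\beta^2\to0$. By the law of large numbers and Chebyshev's inequality, the following event has probability at least $0.99$ for large $m$, uniformly under (1):

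$$0.4\beta\le R\le0.6\beta,\qquad\|g\|\le21\delta,\qquad\|g_\pm\|\ge13\delta,\qquad|u_S^\top g|\le0.1\beta. \tag{4}$$

On (4), Lemma B.3(i) shows that $v_\mu$ has gap $\delta$. Moreover $u_S^\top\mu\ge0.3\beta$, and (3) gives $0.3\beta\le\epsilon/\sqrt{2s}$. By Lemma B.3(ii), success then requires

$$|\widehat\nu^\top\mu|>0.3\beta. \tag{5}$$

**The dense part.** We have $\mathbb E\|\mu\|^2\le401\delta^2$ and $n\le cm\varphi/\delta$. Lemma B.4 gives

$$\mathbb E(\widehat\nu^\top g)^2\le C\Big(c+\frac1{m\varphi}\Big)\beta^2.$$

For small $c$ and large $m$, it follows that $|\widehat\nu^\top g|\le0.1\beta$ with probability at least $0.99$.

**The sparse part.** Fix a unit vector $\nu\perp u$, and let $\mathcal J=\{i:\nu_i^2\ge1/(128s)\}$. Then $|\mathcal J|\le128s$, and

$$|\nu^\top u_S|\le\sqrt{2/s}\,|\nu^\top\mathbf 1_S|\le\sqrt{2|S\cap\mathcal J|/s}+\tfrac18.$$

Thus $|\nu^\top u_S|>1/4$ forces $|S\cap\mathcal J|\ge j:=\lceil s/128\rceil$. Since $s/m\le2c_1$, the probability of this event is at most

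$$\binom sj\Big(\frac{128s}{m}\Big)^j\le\Big(\frac{128^2e\,s}{m}\Big)^j\le\Big(\frac sm\Big)^{s/256}=:p_0.$$

Using $c_1s_0\le s\le s_0/e$ and (3),

$$\log\frac1{p_0}\ge\frac{c_1}{256}\,s_0\log\frac{em}{s_0}\ge\frac{c_1}{384}\,m\varphi^2.$$

Lemma B.5 gives $I(u_S;\mathcal F)\le Cn\delta\varphi\le Cc\,m\varphi^2$. We now apply Fano's inequality in the following form: an event of probability at most $p_0$ under the product of the marginals has joint probability at most $(I+\log2)/\log(1/p_0)$. This gives

$$\Pr\{|\widehat\nu^\top u_S|>1/4\}\le\frac{Cc\,m\varphi^2+\log2}{c_1m\varphi^2/384}\le0.01$$

for small $c$ and large $m$.

**Conclusion.** With probability at least $0.97$, the event (4) holds and

$$|\widehat\nu^\top\mu|\le\frac R4+0.1\beta\le0.25\beta.$$

By (5), the target then has gap $\delta$ and the learner fails. Averaging over the prior shows that some target with gap $\delta$ has failure probability at least $0.97$. □

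### B.6 Symmetric learners and arbitrary policies

*Proof of Theorem 4.* The matrix $A_\star$ commutes with every orthogonal $O$ that fixes $u$. For a symmetric learner, the law of $\widehat\nu^\top\mu$ under the target $v_\mu$ therefore depends only on $\|\mu\|$.

Let $g\sim\mathcal N(0,\tau^2\Pi)$, with $\tau$ as in Section B.5, and take $\mu=\|g\|(\mathbf e_1-\mathbf e_2)/\sqrt2$. Then $\widehat\nu^\top\mu$ has the same law as it has under the prior $\mu=g$. Lemma B.4 yields

$$\mathbb E(\widehat\nu^\top\mu)^2\le\frac{C\delta^2(n\delta+1)}{m}\le C\Big(c+\frac1m\Big)\delta^2. \tag{6}$$

For large $m$, we have $19\delta\le\|g\|\le21\delta$ with probability at least $0.99$. On this event, $v_\mu$ has gap $\delta$ by Lemma B.3(i).

The assumption $1-\rho\ge\delta^2$ gives $mx\ge1$, so $\epsilon\ge\delta$. Apply Lemma B.3(ii) with $S=\{1\}$, $y=\delta/2$ and $y'=\delta$. Success requires $(\widehat\nu^\top\mu)^2>\delta^2/2$. By (6), this has probability at most $0.01$ for small $c$ and large $m$. Averaging over $\lambda=\|g\|$ completes the proof. □

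*Proof of Corollary 5.* The first claim combines Theorem 2 with property (a).

For the converse, let $\widehat P$ be the returned policy and put $\widehat f=-\mathbb E_{\widehat P}Z$. Since $A_\star$ is invertible, solving $A_\star^\top\widehat w=\widehat f$ defines a learner. Property (b) gives $\|\widehat f\|\le M_k$. If $J(\widehat P)=v^\top\widehat f>\gamma M_k$, then $\widehat f\ne0$ and $\chi=v^\top\widehat f/\|\widehat f\|>\gamma$. Theorem 3 bounds the probability of this event. □
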